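# A short proof of the gradient-based error bound for data and parameter dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the bound of Baptista, Marzouk and Zahm on the posterior error caused by projecting both the parameter and the data of a Bayesian model. The original proof splits this error into conditional mutual informations and estimates them separately. We show that the whole error is the averaged entropy of one function under one product measure. A single logarithmic Sobolev inequality and a variance estimate for the scores then give the bound. This argument uses no mutual information identities, and it improves the bound by a factor of two, which is optimal.

## 1 Introduction

In Bayesian inference, a parameter $X\in\mathbb R^d$ with prior $\pi_X$ is learned from data $Y\in\mathbb R^m$ through the posterior $\pi_{X|Y}\propto\pi_{Y|X}\pi_X$. When $d$ and $m$ are large, it is useful to keep only a few linear features of each vector, provided that the resulting error can be controlled.

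For the parameter alone, Zahm et al. (2022) write the Kullback–Leibler (KL) error as a conditional entropy of the likelihood under the prior, and bound it with a logarithmic Sobolev inequality. Cui and Zahm (2021) average this bound over the data. For the data alone, Li, Belhadji and Marzouk (2024) give an analogous estimate.

Baptista, Marzouk and Zahm (2022), hereafter BMZ, treat both reductions together. Their Theorem 1 bounds the expected KL error by mixed derivatives of the log-likelihood. Its proof combines the chain rule for mutual information with a bound on conditional mutual information adapted from Baptista et al. (2021). Bouillon and Dunbar (2026) also use a chain-rule splitting in their extension to tempered posteriors with Gaussian noise. Chen et al. (2024) obtain a different bound, again for Gaussian noise, by approximating the forward model. For general likelihoods, we know of no proof of the theorem other than the original one.

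In this work we prove the theorem without splitting the error. We regard $\pi_X\otimes\pi_Y$ as a prior on the pair $(X,Y)$, and
$$
h=\frac{\pi_{X,Y}}{\pi_X\,\pi_Y}
$$
as its likelihood. The two reductions then become one operation: averaging $h$ over the discarded coordinates. The entropy argument we apply to this average is that of Zahm et al. (2022). The idea of following it with a Poincaré inequality for the scores is due to Baptista et al. (2021). Our contribution is the identification that lets one application of these ideas prove the entire theorem.

Section 2 states the result and Section 3 proves it. Section 4 compares the two proofs, and Section 5 concludes. The appendices contain proofs of three textbook facts and an optional discussion of regularity.

## 2 Posterior approximation with reduced parameter and data

Let $(X,Y)$ have density $\pi_{X,Y}$; we use the same symbol for a law and its density. Let $U=[U_r,U_\perp]\in\mathbb R^{d\times d}$ and $V=[V_s,V_\perp]\in\mathbb R^{m\times m}$ be orthogonal matrices, where $U_r$ has $r$ columns and $V_s$ has $s$ columns. Set
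$$
X_r=U_r^TX,\qquad X_\perp=U_\perp^TX,\qquad Y_s=V_s^TY,\qquad Y_\perp=V_\perp^TY .
$$
The reduced posterior and its expected error are
$$
\pi^*_{X|Y}(x|y)=\pi_{X_r|Y_s}(x_r|y_s)\,\pi_{X_\perp|X_r}(x_\perp|x_r),
$$
$$
\mathcal E=\mathbb E\Big[D_{\rm KL}\big(\pi_{X|Y}(\cdot|Y)\,\|\,\pi^*_{X|Y}(\cdot|Y)\big)\Big]
=\mathbb E\log\frac{\pi_{X|Y}(X|Y)}{\pi^*_{X|Y}(X|Y)} .
$$
Throughout, $\mathbb E$ denotes expectation under $\pi_{X,Y}$.

**Definition 1** (Logarithmic Sobolev inequality). A probability measure $\nu$ on $\mathbb R^p$ satisfies $\mathrm{LSI}(C)$ if every smooth, $\nu$-integrable $f\ge0$ obeys
$$
\operatorname{Ent}_\nu(f):=\int f\log\frac{f}{\int f\,\mathrm d\nu}\,\mathrm d\nu\;\le\;\frac C2\int_{\{f>0\}}\|\nabla\log f\|^2f\,\mathrm d\nu . \tag{1}
$$

The logarithm inside the gradient is missing from Definition 1 of BMZ. This is a misprint, since their proof uses (1).

**Definition 2** (Subspace logarithmic Sobolev inequality). A random vector $Z$ satisfies this inequality with constant $\overline C$ if, for every orthogonal matrix $[W_t,W_\perp]$ and every $z_\perp$, the law of $W_t^TZ$ given $W_\perp^TZ=z_\perp$ satisfies $\mathrm{LSI}(\overline C)$.

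Let $M\in\mathbb R^{m\times d}$ have entries $M_{ij}=\partial_{x_j}\partial_{y_i}\log\pi_{Y|X}(y|x)$. The *diagnostic matrices* are
$$
H_X=\mathbb E[M^TM],\qquad H_Y=\mathbb E[MM^T].
$$

The proof in BMZ tacitly treats logarithms of density ratios as smooth and differentiates under the integral sign. We adopt the same convention, in the following explicit form.

> **(R)** $\pi_{X,Y}=h\,\pi_X\pi_Y$ with $h$ smooth and positive, and the identities $\int h\,\mathrm d\pi_Y=1$ and $\int h\,\mathrm d\pi_X=1$ may be differentiated under the integral sign.

**Theorem 1.** *Suppose that $(X,Y)$ satisfies the subspace logarithmic Sobolev inequality with constant $\overline C$. Then, for all $U,V,r,s$ as above,*
$$
\mathcal E\;\le\;\frac{\overline C^{\,2}}{2}\Big(\operatorname{Trace}(U_\perp^TH_XU_\perp)+\operatorname{Trace}(V_\perp^TH_YV_\perp)\Big). \tag{2}
$$

The proof is given in Section 3. Theorem 1 of BMZ is the same statement with $\overline C^{\,2}$ in place of $\overline C^{\,2}/2$.

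*Remark 1.* Some convention such as (R) is necessary. For the uniform law on a disc in $\mathbb R^2$, we have $\overline C<\infty$ and $M=0$ almost surely, yet $X$ and $Y$ are dependent. Appendix B shows that $h$ may be allowed to vanish, and that (R) can be dropped whenever $\pi_{X,Y}$ is smooth and positive.

**Example 1** (The constant is optimal). Let $X_1,X_2,\varepsilon$ be independent standard normal variables, and let $X=(X_1,X_2)$ and $Y=\sigma X_2+\varepsilon$. Keep $X_r=X_1$ and $Y_s=Y$. Then $\mathcal E=\frac12\log(1+\sigma^2)$, and the traces in (2) sum to $\sigma^2$. By the Gaussian logarithmic Sobolev inequality (Gross, 1975), we may take for $\overline C$ the largest eigenvalue of the covariance of $(X,Y)$, which tends to $1$ as $\sigma\to0$. The ratio of the two sides of (2) therefore tends to $1$. This is a special case of the linear–Gaussian computation in BMZ, Section 4.3.

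## 3 The product of marginals and proof of Theorem 1

We need three textbook properties of (1); see Gross (1975) and Bakry et al. (2014, Chapter 5). All three are also used by BMZ. Their proofs take a few lines and are recalled in Appendix A.

**Proposition 1.**

- (a) *If $\nu$ satisfies $\mathrm{LSI}(C)$, so do its marginals.*
- (b) *If $\nu_1$ and $\nu_2$ satisfy $\mathrm{LSI}(C)$, so does $\nu_1\otimes\nu_2$.*
- (c) *If $\nu$ satisfies $\mathrm{LSI}(C)$, then the Poincaré inequality $\operatorname{Var}_\nu(g)\le C\int\|\nabla g\|^2\,\mathrm d\nu$ holds for every smooth $g$.*

**Proof of Theorem 1.** For fixed $(x_r,y_s)$, let
$$
\nu=\pi_{X_\perp|X_r=x_r}\otimes\pi_{Y_\perp|Y_s=y_s}.
$$
The two factors are marginals of the laws of $(X_\perp,Y)$ given $X_r=x_r$ and of $(X,Y_\perp)$ given $Y_s=y_s$. Hence $\nu$ satisfies $\mathrm{LSI}(\overline C)$, by Definition 2 and Proposition 1(a,b).

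By the definition of $h$,
$$
\pi_{X,Y}=h\,\nu\,\pi_{X_r}\pi_{Y_s}. \tag{3}
$$
Integrating out $(x_\perp,y_\perp)$ gives $\int h\,\mathrm d\nu=\pi_{X_r|Y_s}/\pi_{X_r}$. The exact and reduced posteriors are therefore
$$
\pi_{X|Y}=h\,\pi_X,\qquad \pi^*_{X|Y}=\Big(\int h\,\mathrm d\nu\Big)\pi_X . \tag{4}
$$
Integrate the logarithm of their ratio against (3), and apply (1) to $h$ as a function of $(x_\perp,y_\perp)$:
$$
\mathcal E=\iint\operatorname{Ent}_\nu(h)\,\mathrm d\pi_{X_r}\mathrm d\pi_{Y_s}
\le\frac{\overline C}{2}\,\mathbb E\Big[\|U_\perp^T\nabla_x\log h\|^2+\|V_\perp^T\nabla_y\log h\|^2\Big]. \tag{5}
$$

Now let $u$ be a column of $U_\perp$. The score $g=u^T\nabla_x\log h$ is centered under $\pi_{Y|X=x}=h\,\pi_Y$, because
$$
\int g\,h\,\mathrm d\pi_Y=u^T\nabla_x\int h\,\mathrm d\pi_Y=0 .
$$
Also $\nabla_yg=Mu$, since $h=\pi_{Y|X}/\pi_Y$. By Definition 2, Proposition 1(c) applies to $\pi_{Y|X=x}$. Averaging it over $x$ gives
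$$
\mathbb E\big[(u^T\nabla_x\log h)^2\big]\le\overline C\,\mathbb E\|Mu\|^2=\overline C\,u^TH_Xu . \tag{6}
$$
Exchanging the roles of $X$ and $Y$ preserves $h$ and transposes $M$. Thus $\mathbb E[(v^T\nabla_y\log h)^2]\le\overline C\,v^TH_Yv$ for each column $v$ of $V_\perp$. Summing over the columns and substituting in (5) yields (2). $\square$

*Remark 2.* The proof uses the logarithmic Sobolev inequality only for $\pi_{X_\perp|X_r}$ and $\pi_{Y_\perp|Y_s}$. For the likelihood and the posterior, a Poincaré inequality suffices. When only one vector is reduced, (5) becomes the first-order bound of Cui and Zahm (2021) for $s=m$, or that of Li, Belhadji and Marzouk (2024, Corollary 1) for $r=d$.

## 4 Comparison to the original proof

With $I$ denoting mutual information, the argument of BMZ has five steps.

1. It identifies $\mathcal E$ with $I(X;Y)-I(X_r;Y_s)$.
2. It expands this difference as $I(X_\perp;Y|X_r)+I(X;Y_\perp|Y_s)-I(X_\perp;Y_\perp|X_r,Y_s)$ and drops the last term.
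3. It bounds an unconditional mutual information by mixed derivatives, using Proposition 1(a–c).
4. It extends that bound to conditional mutual information, using the stability of Definition 2 under conditioning.
5. It applies the extended bound to each of the two remaining terms.

For $r=s=0$, the proof in Section 3 is essentially step 3. Identity (4) shows that the same computation handles every $r$ and $s$. It replaces the other four steps, and no new tool is needed.

This also explains the constant. To bound $I(X_\perp;Y|X_r)$, the original proof differentiates a density ratio in $x_\perp$ and in all of $y$. Each of these two gradients contributes $\frac12\overline C^{\,2}\operatorname{Trace}(U_\perp^TH_XU_\perp)$, and the data term is duplicated in the same way. Altogether it uses two logarithmic Sobolev inequalities for product measures and four score vectors. Inequality (5) differentiates only in the discarded coordinates, and so uses one such inequality and two score vectors.

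## 5 Discussion

Reducing the parameter and the data together amounts to taking a conditional expectation of $h$ under $\pi_X\otimes\pi_Y$. This description gives the bound of BMZ directly, with the best possible constant. It leaves one natural question.

**Coupled bounds.** The block $V_\perp^TMU_\perp$ contributes to both traces in (2). For Gaussian noise, the bound of Chen et al. (2024) counts it only once. We do not know whether this can be done for general likelihoods while keeping the constant $\overline C^{\,2}/2$.

## Appendix A: Proof of Proposition 1

(a) Apply (1) to functions of the retained coordinates only.

(b) By homogeneity, assume $\iint f\,\mathrm d\nu_1\mathrm d\nu_2=1$. Put $f_1=\int f\,\mathrm d\nu_1$ and $f_2=\int f\,\mathrm d\nu_2$. The inequality $\log t\le t-1$ at $t=f_1f_2/f$ gives
$$
f\log f\le f\log\frac f{f_1}+f\log\frac f{f_2}+(f_1f_2-f).
$$
The last term has integral zero, so
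$$
\operatorname{Ent}_{\nu_1\otimes\nu_2}(f)\le\int\operatorname{Ent}_{\nu_1}(f)\,\mathrm d\nu_2+\int\operatorname{Ent}_{\nu_2}(f)\,\mathrm d\nu_1 .
$$
Apply (1) to each term on the right.

(c) For bounded $g$, take $f=1+\epsilon g$ in (1), divide by $\epsilon^2/2$, and let $\epsilon\to0$. For general $g$, apply the bounded case to $n\tanh(g/n)$, whose gradient has norm at most $\|\nabla g\|$. Then let $n\to\infty$, using Fatou's lemma in the formula $\operatorname{Var}_\nu(g)=\frac12\iint(g(z)-g(z'))^2\,\mathrm d\nu(z)\,\mathrm d\nu(z')$. $\square$

## Appendix B: Additional remarks on regularity

This appendix concerns points that BMZ leave implicit. It is not needed under convention (R).

**Proposition 2.** *Theorem 1 remains true (i) if $h$ is allowed to vanish in (R), or (ii) if (R) is replaced by the assumption that $\pi_{X,Y}$ is smooth and positive on $\mathbb R^{d+m}$.*

*Proof.* We may assume that the right-hand side of (2) is finite.

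(i) The scores remain centered, because $\nabla h=0$ wherever $h=0$. It suffices to extend the Poincaré inequality for $h\,\pi_Y$ to functions $g$ that are smooth only on $\{y:h(x,y)>0\}$; the case of $h\,\pi_X$ is symmetric. By truncation and cutoff, we may take $g$ bounded and zero outside a ball $B$.

Let $\theta:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Then $g\,\theta(h/\epsilon)$ is smooth on $\mathbb R^m$, and
$$
\int_B\|\nabla_y\theta(h/\epsilon)\|^2h\,\mathrm d\pi_Y\le4\|\theta'\|_\infty^2\int_{B\cap\{0<h\le2\epsilon\}}\frac{\|\nabla_yh\|^2}{h}\,\mathrm d\pi_Y .
$$
By Taylor's formula, $\|\nabla_y h\|^2/h$ is bounded on bounded sets for any smooth $h\ge0$. The right-hand side thus vanishes as $\epsilon\to0$, and the Poincaré inequality passes to the limit.

(ii) Write $\pi=\pi_{X,Y}$. Definition 2 presupposes that $\pi_X(x)<\infty$ for every $x$. We first show that $\pi_X$ is locally bounded and locally bounded away from zero. The lower bound follows from $\pi_X\ge\int_{\|y\|\le1}\pi\,\mathrm dy$. For the upper bound near a point $x_0$, choose a smooth, compactly supported cutoff $\chi(y)$ so wide that
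$$
D(x)=\int\big(\chi^2-\overline C\|\nabla\chi\|^2\big)\pi(x,y)\,\mathrm dy
$$
is positive at $x_0$. The Poincaré inequality for $\chi$ under $\pi_{Y|X=x}$ reads $\pi_X(x)D(x)\le(\int\chi\,\pi\,\mathrm dy)^2$. Both $D$ and the right-hand side are continuous, which gives the bound.

Next, let $u$ be a column of $U_\perp$ and put $q=\partial_u\log\pi$, so that $\nabla_yq=Mu$. By Proposition 1(c), $a(x)=\mathbb E[q\,|\,X=x]$ exists almost everywhere, and
$$
\iint(q-a)^2\pi\,\mathrm dx\,\mathrm dy\le\overline C\,u^TH_Xu<\infty . \tag{7}
$$
Restricting this integral to $\|y\|\le1$ shows that $a\in L^2_{\rm loc}$. Hence $\partial_u\pi=(q-a)\pi+a\pi$ is integrable on $K\times\mathbb R^m$ for every compact $K$. Fubini's theorem then gives $\partial_u\pi_X=a\,\pi_X$ in the weak sense. Thus $\partial_u\log h=q-a$ weakly, and (7) is exactly (6). The same reasoning applies to $Y$.

Finally, the proof of Proposition 1(b) derives (5) from (1) applied to the slices $x_\perp\mapsto h$ and $y_\perp\mapsto h$. On almost every slice, $\sqrt h\in W^{1,2}_{\rm loc}$ and the corresponding factor $\nu_i$ of $\nu$ has a locally bounded density. The inequality $\operatorname{Ent}_{\nu_i}(\varphi^2)\le2\overline C\int\|\nabla\varphi\|^2\,\mathrm d\nu_i$ therefore extends from smooth $\varphi$ to $\varphi=\sqrt h$ by cutoff, mollification and Fatou's lemma. So (5) holds as well. $\square$

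## References

Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Baptista, R., Marzouk, Y., Morrison, R. E., and Zahm, O. (2021). Learning non-Gaussian graphical models via Hessian scores and triangular transport. arXiv:2101.03093.

Baptista, R., Marzouk, Y., and Zahm, O. (2022). Gradient-based data and parameter dimension reduction for Bayesian models: an information theoretic perspective. arXiv:2207.08670.

Bouillon, A. and Dunbar, O. R. A. (2026). Likelihood-informed dimension reduction across tempered Bayesian posteriors. arXiv:2605.21717.

Chen, Q., Arnaud, É., Baptista, R., and Zahm, O. (2024). Coupled input-output dimension reduction: application to goal-oriented Bayesian experimental design and global sensitivity analysis. arXiv:2406.13425.

Cui, T. and Zahm, O. (2021). Data-free likelihood-informed dimension reduction of Bayesian inverse problems. *Inverse Problems*, 37, 045009.

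Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97, 1061–1083.

Li, F., Belhadji, A., and Marzouk, Y. (2024). Nonlinear Bayesian optimal experimental design using logarithmic Sobolev inequalities. arXiv:2402.15053.

Zahm, O., Cui, T., Law, K., Spantini, A., and Marzouk, Y. (2022). Certified dimension reduction in nonlinear Bayesian inverse problems. *Mathematics of Computation*, 91, 1789–1835.
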